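# Limits of Divide-and-Conquer for the Accelerated Failure Time Model with Subset Kaplan–Meier Weights

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Accelerated failure time model; Divide-and-conquer; Kaplan–Meier weights; Minimax lower bound; Survival data.

*MSC 2020:* Primary 62N02; secondary 62C20

*Abstract:* Divide-and-conquer estimators for the accelerated failure time model split $n$ right-censored records into $K$ equal subsets and compute Kaplan–Meier weights within each. Su et al. (2023) state that one such estimator is root-$n$ consistent whenever $K=O(n^\alpha)$ with $\alpha<1$. We show that under their conditions no method built on these weights has this property. For every sequence $K\to\infty$ and every function of the subset weights and uncensored records, root-$n$ consistency fails at some fixed distribution. We then find the exact limits on $K$ for continuous failure and censoring distributions, bounded log failure times, and a bounded nondegenerate design of fixed dimension. Here we assume that a subject at risk at any time is eventually seen to fail with probability at least $\gamma\in(1/2,1)$. From the weights and uncensored records, the minimax rate is $n^{-1/2}+(\sqrt K/n)^\gamma$, so the root-$n$ rate is attainable if and only if $K=O(n^{2-1/\gamma})$. From the subset least squares loss functions, and within the range $K=O(n^\alpha)$, it is attainable if and only if $K=O(n^{1-1/(2\gamma)})$. The lower bounds hold for every aggregation rule.

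## 1. INTRODUCTION

Survival datasets are often too large, or too widely dispersed, to be analyzed in one place. A divide-and-conquer (DAC) method summarizes each of $K$ subsets and combines the summaries. Its usefulness depends on how large $K$ can be before the accuracy of the full sample is lost.

For smooth problems, averaging subset estimators typically preserves the root-$n$ rate up to $K$ of order $\sqrt n$ (Zhang et al., 2013). Limitations of averaging were established by Shamir et al. (2014), Rosenblatt & Nadler (2016) and Volgushev et al. (2019). Such results leave open whether a better rule could extract more from the same summaries. Duchi et al. (2014) allow arbitrary rules but restrict the number of bits transmitted. Liu & Ihler (2014), whose question is closest to ours, bound the second-order loss of any combination of local maximum likelihood estimators in a parametric family.

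For censored data, Sit & Xing (2023) give sufficient conditions on $K$ for quantile regression with subset Kaplan–Meier weights. Risk et al. (2025) and Huang et al. (2026) replace such weights by sequential or iterative updates. Su et al. (2023) study the accelerated failure time (AFT) model. They fit the weighted least squares estimator of Stute (1993, 1996) in each subset, average the fits and the Gram matrices, and apply one adaptive LASSO step. Their Theorems 1 and 2 assert root-$n$ consistency and the oracle property for $K=O(n^\alpha)$ with any $\alpha<1$, a range they attribute to the loss being exactly quadratic. Their proof treats the bias of a subset Kaplan–Meier integral as $o(n^{-1/2})$, although this bias is known to be capable of slow decay (Stute, 1994).

A bias might be correctable. We therefore ask what any procedure can achieve when it is given either the $K$ loss functions exactly, or every subset weight together with every uncensored record. For a fixed number of covariates and continuous failure and censoring distributions, we obtain three results.

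(i) Under the conditions of Su et al. (2023), even the larger input permits root-$n$ consistency at every distribution only when $K$ is bounded. When the covariates and log failure times are bounded and follow-up extends beyond all failures, the limit for the loss functions is $K=O(\sqrt n)$.

(ii) Suppose that the data are bounded, the design is nondegenerate, and the censoring rate among those at risk never exceeds $1-\gamma$, where $1/2<\gamma<1$. The minimax rate from the weights and uncensored records is then $n^{-1/2}+(\sqrt K/n)^\gamma$. A life-table estimator attains it without knowledge of $\gamma$.

(iii) On the same class, with $K=O(n^\alpha)$, the minimax rate from the loss functions is $n^{-1/2}+(K/n)^\gamma$ up to a factor $n^{o(1)}$. The threshold for the root-$n$ rate is exact, and is the square root of the threshold in (ii).

To our knowledge, these are the first minimax bounds for either input.

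Section 2 defines the two classes of procedures and the life-table estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. METHODS

### 2.1. The AFT model and the subset weights

Let $T$ and $C$ be the logarithms of the failure and censoring times. Their distribution functions $F$ and $G$ are assumed continuous throughout. Let $X=(1,X_1,\ldots,X_p)^\top$ with $p\ge1$ fixed. The model is
$$T=X^\top\beta+\epsilon,\qquad \beta=(\beta_0,\ldots,\beta_p)^\top .$$
We observe $n=Km$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. They are divided into $K$ subsets of size $m\ge2$. Limits are taken along a sequence of pairs $(K,m)$ with $n\to\infty$.

Let $R_{ki}$ count the records in subset $k$ whose time exceeds $Y_{ki}$. The Kaplan–Meier survival function and weights of that subset are
$$\widehat S_k(t)=\prod_{i:Y_{ki}\le t}\Big(1-\frac{\delta_{ki}}{R_{ki}+1}\Big),\qquad w_{ki}=\frac{\delta_{ki}\widehat S_k(Y_{ki}-)}{R_{ki}+1}. \tag{1}$$
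They define a measure $\widehat F_k$ on pairs $(x,t)$ and a loss function $\ell_k$:
$$\widehat F_k(\varphi)=\sum_{i=1}^m w_{ki}\varphi(X_{ki},Y_{ki}),\qquad \ell_k(b)=\sum_{i=1}^m w_{ki}(Y_{ki}-X_{ki}^\top b)^2 .$$

### 2.2. Two classes of DAC procedures

An estimator is *loss-based* if it is a measurable function of $(\ell_1,\ldots,\ell_K)$. Equivalently, it depends on each $\widehat F_k$ only through its moments of degree at most two. The estimator of Su et al. (2023), including its BIC tuning, is loss-based. So are medians of subset fits, averages of subset LASSO fits with prescribed penalties, and algorithms that query the losses and their derivatives over any number of rounds.

An estimator is *weight-based* if it is a measurable function of $(\widehat F_1,\ldots,\widehat F_K)$. It may use every uncensored record and its weight. This larger class covers all Kaplan–Meier weighted criteria, whether quadratic or not.

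For a measure $Q$, write $\beta(Q)=Q(xx^\top)^{-1}Q(xt)$, with value zero if the matrix is singular. Our benchmark among loss-based estimators is
$$\widehat\beta_{\rm pool}=\beta\Big(K^{-1}\sum_{k=1}^K\widehat F_k\Big).$$
This is the variant that Su et al. (2023, Section 6) credit to a referee.

### 2.3. A life-table estimator

The quantity $\widehat S_k(Y_{ki}-)$ is one minus the sum of the earlier weights. By Equation (1), the measure $\widehat F_k$ therefore determines $R_{ki}$ at every uncensored record. A similar inversion is used to reconstruct data from published survival curves (Guyot et al., 2012). We pool these counts across subsets before dividing by them.

**Algorithm 1** (the life-table estimator, for $K\ge2$).

*Step 1.* Put $q=\lceil\sqrt K\rceil$ and $k_j=j(j+q)$. Let $t_j$ be the $k_j$th largest uncensored time in the first $\lfloor K/2\rfloor$ subsets, for all indices $j=1,\ldots,L$ for which it exists. Set $I_j=(t_{j+1},t_j]$ for $1\le j<L$.

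*Step 2.* Summing over the $n_1$ records in the remaining subsets, compute
$$\widehat\nu_j(\varphi)=\frac1{n_1}\sum_{k,i}\delta_{ki}I(Y_{ki}\in I_j)\varphi(X_{ki},Y_{ki}),\qquad \widehat\mu_j=\frac1{n_1}\sum_{k,i}\delta_{ki}I(Y_{ki}\in I_j)\frac{R_{ki}}{m-1}.$$
Write $\widehat\nu_j=\widehat\nu_j(1)$.

*Step 3.* If $\widehat\nu_j>0$, put
$$\widehat\lambda_j=\min(\widehat\nu_j^2/\widehat\mu_j,\ 8/j),\qquad \widehat\lambda_j(\varphi)=\widehat\lambda_j\,\widehat\nu_j(\varphi)/\widehat\nu_j ,$$
reading $\widehat\nu_j^2/0$ as infinity. If $\widehat\nu_j=0$, set both to zero.

*Step 4.* Return $\widehat\beta_{\rm LT}=\beta(\widehat F_{\rm LT})$, where
$$\widehat F_{\rm LT}(\varphi)=\sum_{1\le j<L}\exp\Big(-\sum_{j<i<L}\widehat\lambda_i\Big)\widehat\lambda_j(\varphi).$$

This estimator is weight-based, and its definition involves no unknown quantity.

## 3. THEORETICAL PROPERTIES

Let $\tau_T$ and $\tau_C$ be the right endpoints of $F$ and $G$. Write $S=1-F$, $\bar G=1-G$, and
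$$h(t)=P(Y>t),\qquad v(t)=P(Y>t,\delta=1),\qquad D(t)=\int_{-\infty}^t\frac{dG}{h\bar G}.$$
We use the following conditions.

(A1) $E(\epsilon\mid X)=0$.

(A2) $T$ is independent of $C$, and $P(\delta=1\mid T,X)=P(\delta=1\mid T)$.

(A3) The matrix $\Sigma=E(XX^\top)$ exists and is invertible.

(A4) Either $\tau_T<\tau_C$, or both endpoints are infinite.

(A5) $E\{\epsilon^2\|X\|^2/\bar G(T)\}<\infty$ and $E\{|\epsilon|\,\|X\|D(T)^{1/2}\}<\infty$.

These are the conditions of Su et al. (2023), except that the first part of (A5) is given in the stronger form of Stute (1996). Our examples therefore satisfy both versions. Under (A1)–(A5), the weighted least squares estimator from a single sample is root-$n$ consistent (Stute, 1996), so a bounded number of subsets causes no loss of rate.

Call a distribution *regular* if it satisfies (A1)–(A5), $(T,X)$ is bounded, and $\tau_T<\tau_C$. The first theorem concerns distributions that do not change with $n$.

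**Theorem 1.**

*(i) Let $K\to\infty$, and let $\varepsilon_n$ be any positive sequence tending to zero. For every weight-based estimator $\widehat\beta$, there is a distribution satisfying (A1)–(A5), with $\tau_T=\tau_C=\infty$, such that*
$$\limsup_{n\to\infty}P\big(|\widehat\beta_1-\beta_1|\ge\varepsilon_nK^{1/4}n^{-1/2}\big)\ge\tfrac12 .$$
*Under this distribution $X$ is bounded, $T$ is positive with an exponentially bounded tail, and $C$ is independent of $(T,X)$.*

*(ii) Let $K/\sqrt n\to\infty$ and $K=O(n^\alpha)$ for some $\alpha<1$. For every loss-based estimator $\widehat\beta$, there is a regular distribution under which $\sqrt n(\widehat\beta_1-\beta_1)$ is not bounded in probability.*

*(iii) At every regular distribution, $\widehat\beta_{\rm pool}$ is root-$n$ consistent if $K=O(\sqrt n)$, and $\widehat\beta_{\rm LT}$ is root-$n$ consistent if $2\le K=O(n^\alpha)$ for some $\alpha<1$.*

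Take $\varepsilon_n=K^{-1/8}$ in part (i). It follows that Theorems 1 and 2(ii) of Su et al. (2023) fail as stated for every sequence $K\to\infty$, and that no change of weighted loss, penalty or aggregation rule restores them. By parts (ii) and (iii), their range of $K$ is attainable at regular distributions, but only by using more than the loss functions.

We next determine how the limits depend on the amount of censoring. Fix $\gamma\in(1/2,1)$. Let $\mathcal P_\gamma$ consist of the distributions satisfying (A1)–(A4) for which $|T|\le5$, $\max_j|X_j|\le1$, the eigenvalues of $\Sigma$ are at least $1/3$, and
$$P(\delta=1\mid Y>t)\ge\gamma\qquad\text{whenever }h(t)>0 .$$
Condition (A5) then holds automatically, as shown in the Appendix. Larger bounds on $T$ and $X$, or a smaller positive eigenvalue bound, give the same results.

We say that an estimator *attains* $r_n$ if $\widehat\beta-\beta=O_P(r_n)$ uniformly over $\mathcal P_\gamma$. We call $r_n$ a *lower bound* for a class of estimators if, for some $c>0$,
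$$\liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{P\in\mathcal P_\gamma}P\big(|\widehat\beta_1-\beta_1|\ge cr_n\big)\ge\tfrac14 ,$$
where the infimum runs over that class.

**Theorem 2.** *Let $1/2<\gamma<1$ and $2\le K\le n/2$. The rate*
$$n^{-1/2}+(\sqrt K/n)^\gamma$$
*is a lower bound for weight-based estimators and is attained by $\widehat\beta_{\rm LT}$. In particular, some weight-based estimator attains $n^{-1/2}$ if and only if $K=O(n^{2-1/\gamma})$.*

**Theorem 3.** *Let $1/2<\gamma<1$ and $K=O(n^\alpha)$ for some $\alpha<1$. Put $B_n=\sqrt n\,(K/n)^\gamma$. The estimator $\widehat\beta_{\rm pool}$ attains $n^{-1/2}+(K/n)^\gamma$. For a constant $c_0$ depending only on $p$ and $\gamma$,*
$$n^{-1/2}+(K/n)^\gamma\exp\big[-c_0\{\log(2+B_n)\}^{2/3}\big]$$
*is a lower bound for loss-based estimators. In particular, some loss-based estimator attains $n^{-1/2}$ if and only if $K=O(n^{1-1/(2\gamma)})$.*

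Table 1 collects the thresholds. If at most 20% of those at risk are eventually censored, then $\gamma=0.8$, and the two uniform thresholds are $n^{3/8}$ and $n^{3/4}$.

TABLE 1: Largest order of $K$ permitting the root-$n$ rate, among sequences with $K=O(n^\alpha)$ for some $\alpha<1$

| Requirement | Loss-based | Weight-based |
|---|---|---|
| Every distribution satisfying (A1)–(A5) | $1$ | $1$ |
| Uniformly over $\mathcal P_\gamma$ | $n^{1-1/(2\gamma)}$ | $n^{2-1/\gamma}$ |
| Every regular distribution | $n^{1/2}$ | No further restriction |

The rates have a common explanation. A tail containing a fraction $u$ of the observations can carry failure probability of order $u^\gamma$. The weights reveal whether a censoring in this tail precedes a failure in it only when both occur in one subset. About $K(mu)^2$ subsets contain such a pair, so the weights cannot resolve tails below $u=\sqrt K/n$. In the loss functions, the individual tail records are also hidden by the sampling noise of the other records. The resolution then deteriorates to nearly $u=1/m$, that of a single subset.

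## 4. CONCLUDING REMARKS

An exact quadratic expansion preserves a subset loss function, but information is lost before the expansion is made. It is lost once when censoring times are replaced by subset weights, and again when the weighted records are reduced to moments. Theorems 2 and 3 measure these two losses. The proof of Theorem 3 applies unchanged if all weighted moments up to any fixed degree are transmitted.

The constructions also limit variable selection. The two main hypotheses in the proof of Theorem 2 have $\beta_1=0$ and $\beta_1$ of order $(\sqrt K/n)^\gamma$. Those in the proof of Theorem 3 have slopes of opposite sign.

The lower bounds do not apply to procedures that share censoring times or a pooled estimate of $G$. They also exclude the convention of placing the unused Kaplan–Meier mass on a censored largest observation, which reveals a censoring time. Our examples use the freedom that (A1)–(A5) allow: densities need not be smooth, and errors need not be independent of the covariates. For the life-table estimator we have proved a rate, and we do not claim that it has the full-sample asymptotic variance. Efficiency below the threshold of Theorem 2, and the exact subpolynomial factor in Theorem 3, remain open.

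## APPENDIX

We write $\lesssim$ and $\asymp$ for bounds up to constants that do not depend on $K$ or $m$, and $c$ for a positive constant. Let $\Lambda_T$ and $\Lambda_C$ be the cumulative hazards, and abbreviate $E\varphi(X,T)$ to $E\varphi$. All our estimators depend only on the variables $(Y,\delta,\delta X)$. By (A2), the measure $\nu(dx,dt)=P(X\in dx,Y\in dt,\delta=1)$ equals $\bar G(t)P(X\in dx,T\in dt)$. With (A4), this gives $E\varphi=\int\varphi S\,d\nu/h$.

The upper bounds use the censoring assumptions through the inequalities
$$v\le h\le Av,\qquad S\le Av^\gamma . \tag{2}$$
On $\mathcal P_\gamma$ they hold with $A=2$. Indeed, $h\le v/\gamma$ gives $\Lambda_T(t)\ge\gamma\log\{v(-\infty)/v(t)\}$, and $v(-\infty)\ge\gamma$. At a regular distribution they hold for every $\gamma\le1$ with $A=1/\bar G(\tau_T)$, because $v\ge\bar G(\tau_T)S$.

We always have $D(t)\le\int_{-\infty}^t(-dh)/h^2\le1/h(t)$. Hence (2) with $\gamma>1/2$ implies
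$$E\{1/\bar G(T)\}\lesssim\int S^{1-1/\gamma}dF\lesssim1,\qquad E\{D(T)^{1/2}\}\lesssim\int S^{-1/(2\gamma)}dF\lesssim1 . \tag{3}$$
This verifies (A5) when $(T,X)$ is bounded.

We first prove three lemmas on upper bounds. The first two use the counting-process martingales of Gill (1980). For a single subset we drop the index $k$, and write $R(t)=\#\{i:Y_i>t\}$ and $Z=\max_iY_i$.

**Lemma A.1.** *Under (A2),*
$$E\sum_iw_i^2\le\frac2mE\frac1{\bar G(T)},\qquad E\frac{\widehat S(Z)^2h(Z)}{S(Z)^2}\le\frac1m .$$
*For every integer $J\ge1$ and every $t$ with $h(t)>0$,*
$$E\big[\widehat S(t)^2I\{R(t)>J\}\big]\le2S(t)^2\{mh(t)\}^{J-1}. \tag{4}$$

*Proof.* For a function $f\ge0$ and a real $\kappa$, consider the process
$$W(t)=\frac{\widehat S(t)^2f\{R(t)\}}{S(t)^2h(t)^\kappa},$$
stopped at $Z$. It starts at $f(m)$. With $r\ge1$ subjects at risk, failures have intensity $r\,d\Lambda_T$ and multiply $\widehat S$ by $1-1/r$. Censorings have intensity $r\,d\Lambda_C$. Between jumps, $dW=W\{(2+\kappa)d\Lambda_T+\kappa\,d\Lambda_C\}$. The process is bounded up to any time at which $h$ is positive. It is therefore a supermartingale if, for $1\le r\le m$,
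$$\frac{(r-1)^2}{r}f(r-1)\le(r-2-\kappa)f(r),\qquad rf(r-1)\le(r-\kappa)f(r). \tag{5}$$

Both inequalities hold for $f(r)=1/(r+1)$ and $\kappa=-1$. Fatou's lemma gives $EW(Z)\le1/m$, which is the second claim. This choice also gives
$$E\big[\widehat S(t)^2I\{R(t)\ge1\}/R(t)\big]\le2S(t)^2/\{mh(t)\}.$$
Integrating against $d\Lambda_T$ proves the first claim.

Next take $f(r)=\binom r{J+1}/r^2$, with $f(0)=0$, and $\kappa=J-1$. The first relation in (5) is an equality. The second is trivial for $r\le J$. For $r>J$ it follows from
$$(r-1)^2(r-J+1)-r^2(r-J-1)=(2J-1)r-(J-1)\ge0 .$$
It also shows that $f$ is nondecreasing, so $f(r)\ge(J+1)^{-2}$ for $r>J$. The left side of (4) is thus at most $(J+1)^2f(m)S(t)^2h(t)^{J-1}$. Finally, $(J+1)^2f(m)\le2m^{J-1}$. ■

**Lemma A.2.** *Suppose that (A2), (A4) and (2) hold with $1/2<\gamma\le1$. For $|\varphi|\le1$,*
$$E\Big|K^{-1}\sum_k\widehat F_k(\varphi)-E\varphi\Big|\lesssim n^{-1/2}+m^{-\gamma},$$
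*with a constant depending only on $A$ and $\gamma$.*

*Proof.* Put $\bar\varphi(t)=E(\varphi\mid T>t)$, so that $d\bar\varphi=\{\bar\varphi(t)-E(\varphi\mid T=t)\}d\Lambda_T$. In one subset, consider
$$M(t)=\sum_{Y_i\le t}w_i\varphi(X_i,Y_i)+\widehat S(t\wedge Z)\bar\varphi(t\wedge Z).$$
Its jumps are $w_i\{\varphi(X_i,Y_i)-\bar\varphi(Y_i)\}$. In the filtration that reveals $(Y_i,\delta_i,\delta_iX_i)$ at time $Y_i$, their compensator cancels the drift $\widehat S\,d\bar\varphi$. Thus $M$ is a bounded martingale starting at $E\varphi$. By Lemma A.1 and (3),
$$\operatorname{Var}M(\infty)\le4E\sum_iw_i^2\lesssim1/m .$$
The subset integral of $\varphi$ differs from $M(\infty)$ by at most $\widehat S(Z)$. Lemma A.1 and the Cauchy–Schwarz and Jensen inequalities give
$$\{E\widehat S(Z)\}^2\le\frac1mE\frac{S(Z)^2}{h(Z)}\le\frac{A^2}m\{Eh(Z)\}^{2\gamma-1}\le A^2m^{-2\gamma},$$
since $Eh(Z)=1/(m+1)$. Averaging over the independent subsets completes the proof. ■

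**Lemma A.3.** *Suppose that (A2), (A4) and (2) hold with $1/2<\gamma<1$, and that $2\le K\le n/2$. For $|\varphi|\le1$,*
$$\widehat F_{\rm LT}(\varphi)-E\varphi=O_P\{n^{-1/2}+(\sqrt K/n)^\gamma\},$$
*uniformly over distributions with the given $A$ and $\gamma$.*

*Proof. Step 1: the cut points.* Let $n_0=n-n_1$. Both $n_0$ and $n_1$ are at least $n/3$. Put $s_j=k_j/n_0$ and $d_j=k_j-k_{j-1}=2j-1+q$. Then $d_j\ge2j$ and $1/j\le d_{j+1}/k_j\le2/j$.

Let $\pi=P(\delta=1)$, which is at least $1/A$. In the first group of subsets, assign the value $v(Y)$ to each uncensored record and an independent uniform value on $(\pi,1)$ to each censored record. These values are independent and uniform on $(0,1)$. Denote their order statistics by $U_{(k)}$, with $U_{(0)}=0$ and $U_{(k)}=1$ for $k>n_0$. Set $v_j=U_{(k_j)}$. Then $v(t_j)=v_j$ for $1\le j\le L$, and $v_L\le\pi\le v_{L+1}$.

The spacing $v_j-v_{j-1}$ has the law of $U_{(d_j)}$ if $k_j\le n_0$, and is stochastically no larger otherwise. For $d\le n_0$, binomial tail bounds and Markov's inequality give
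$$P\{n_0U_{(d)}/d\notin[3/4,3/2]\}\le2e^{-cd},\qquad P\{n_0U_{(d)}/d\notin[1/M,M]\}\le2/M .$$
Fix $\varepsilon>0$. By a union bound, there are $j_0$ and $M$, depending only on $\varepsilon$, such that the following hold with probability at least $1-\varepsilon$:

- the ratios $n_0(v_j-v_{j-1})/d_j$ lie in $[1/M,M]$ for $j\le L$, and the ratio for $j=L+1$ is at most $M$;
- for $j_0<j\le L$, these ratios are at most $3/2$ and $v_j\ge3s_j/4$.

Condition on a first group with these properties. Constants may now depend on $\varepsilon$. Define
$$\nu_j(\varphi)=\int_{I_j}\varphi\,d\nu,\qquad \mu_j=\int_{I_j}h\,d\nu,\qquad \Lambda_j(\varphi)=\int_{I_j}\frac{\varphi\,d\nu}h,$$
and write $\nu_j=\nu_j(1)$, $\Lambda_j=\Lambda_j(1)$ and $\lambda_j=\nu_j^2/\mu_j$. By (2), we have $h\asymp s_j$ and $S\lesssim s_j^\gamma$ on the closure of $I_j$. Moreover,
$$\nu_j\asymp s_j/j,\qquad \lambda_j\asymp\Lambda_j\asymp1/j,\qquad \lambda_j\le\nu_j/v_j\le4/j\quad\text{for }j>j_0. \tag{6}$$
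Since $L\le\sqrt n$, we have $\pi-v_L\lesssim n^{-1/2}$. For large $n$, it follows that $L\ge2$ and $\Lambda_T(t_L)\le(\pi-v_L)/v_L\lesssim n^{-1/2}$.

*Step 2: variances.* Fix $1\le l\le l'<L$ with $l'\le2l$, and put $s=s_l$. Let $\mathcal I$ be a union of some of $I_l,\ldots,I_{l'}$. Its mass $\nu(\mathcal I)$ is $O(s)$. Let $|f|\le1$, with $f(x,t)=0$ for $t\notin\mathcal I$. Write $\widehat\nu[f]$ and $\widehat\mu[f]$ for the averages of $\delta f$ and $\delta fR/(m-1)$ over the second group. Their means are $\int f\,d\nu$ and $\int fh\,d\nu$.

Within a subset, the average of $\delta fR/(m-1)$ is a U-statistic with kernel $\delta_1f(X_1,Y_1)I(Y_2>Y_1)$, where the subscripts index two records. The second moment of this kernel is $O\{s\nu(\mathcal I)\}$. Its conditional mean given the first record is $\delta_1f(X_1,Y_1)h(Y_1)$. Its conditional mean given the second is at most $\nu(\mathcal I)I(Y_2>\inf\mathcal I)$ in absolute value. Both conditional means have second moment $O\{s^2\nu(\mathcal I)\}$. The variance formula for U-statistics therefore yields
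$$\operatorname{Var}\widehat\nu[f]+s^{-2}\operatorname{Var}\widehat\mu[f]\lesssim\nu(\mathcal I)\Big(\frac1n+\frac1{nms}\Big)\lesssim\frac{\nu(\mathcal I)s}{l^2}. \tag{7}$$
The last step uses $s\ge l^2/n$ and $s^2\ge l^2K/n^2=l^2/(nm)$.

*Step 3: sums of hazards.* We claim that, for nonrandom $|c_j|\le1$,
$$E\Big|\sum_{j=l}^{l'}c_j\{\widehat\lambda_j(\varphi)-\Lambda_j(\varphi)\}\Big|\lesssim\frac1l . \tag{8}$$
The sum is bounded, so we may assume $l>j_0$. Put $f_j=\nu_j(\varphi)/\nu_j$ and
$$\xi_j=\Big(\frac{\widehat\nu_j-\nu_j}{\nu_j},\ \frac{\widehat\nu_j(\varphi)-\nu_j(\varphi)}{\nu_j},\ \frac{\widehat\mu_j-\mu_j}{\mu_j}\Big).$$
Equations (6) and (7) give $E\|\xi_j\|^2\lesssim1/l$. If $\|\xi_j\|\le1/8$, the cap $8/j$ is inactive by (6), and
$$\widehat\lambda_j(\varphi)=\lambda_j(f_j+\xi_{j2})(1+\xi_{j1})/(1+\xi_{j3}).$$
Consequently,
$$\widehat\lambda_j(\varphi)=\lambda_jf_j+\lambda_j(f_j\xi_{j1}+\xi_{j2}-f_j\xi_{j3})+O(\|\xi_j\|^2/l).$$
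This expansion also holds when $\|\xi_j\|>1/8$, because $|\widehat\lambda_j(\varphi)|\le8/j$.

The remainders contribute $O(1/l)$ to (8). Since $\lambda_j/\nu_j\asymp s^{-1}$ and $\lambda_j/\mu_j\asymp s^{-2}$, the weighted sum of the linear terms is the centred version of $s^{-1}\widehat\nu[f]+s^{-2}\widehat\mu[f']$ for two bounded functions $f,f'$ supported on $I_l\cup\cdots\cup I_{l'}$. By (7), its standard deviation is $O(1/l)$. Finally, $\nu_j/\mu_j$ lies between $1/h(t_{j+1})$ and $1/h(t_j)$. A telescoping sum gives
$$\sum_{j=l}^{l'}|\lambda_jf_j-\Lambda_j(\varphi)|\le\sum_{j=l}^{l'}\nu_j\Big\{\frac1{h(t_j)}-\frac1{h(t_{j+1})}\Big\}\lesssim\frac1l .$$
This proves (8).

*Step 4: the integral.* Let $S_j=S(t_{j+1})$ and $\widetilde S_j=\exp(-\sum_{j<i<L}\widehat\lambda_i)$. Then $\widetilde S_j=S_j\exp(-e_j)$, where
$$e_j=\sum_{j<i<L}(\widehat\lambda_i-\Lambda_i)-\Lambda_T(t_L).$$
Applying (8) on dyadic ranges gives $E|e_j|\lesssim1/j$. Also $|e_i-e_j|\lesssim1$ for $j\le i\le2j$. Summing over dyadic $j$ shows that $E\max_j|e_j|\lesssim1$. Outside a further event of probability $\varepsilon$, we therefore have $|\widetilde S_j-S_j|\lesssim S_j|e_j|$ for all $j$.

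Now decompose $\widehat F_{\rm LT}(\varphi)-E\varphi$ as
$$\sum_j(\widetilde S_j-S_j)\widehat\lambda_j(\varphi)+\sum_jS_j\{\widehat\lambda_j(\varphi)-\Lambda_j(\varphi)\}+\Big\{\sum_jS_j\Lambda_j(\varphi)-E\varphi\Big\}.$$
On the retained event, the first term has expected absolute value $O(\sum_js_j^\gamma/j^2)$. By (8), the second has expected absolute value $O(\sum_ls_l^\gamma/l)$, where $l$ runs over the powers of two below $L$. The third is bounded in absolute value by $S(t_1)+\Lambda_T(t_L)+\sum_jS_j\Lambda_j^2$. Each of these bounds is at most a constant times
$$n^{-1/2}+n^{-\gamma}\sum_{l=1,2,4,\ldots;\ l\le\sqrt n}\big(l^{2\gamma-1}+q^\gamma l^{\gamma-1}\big)\lesssim n^{-1/2}+(\sqrt K/n)^\gamma .$$
Markov's inequality completes the proof, since $\varepsilon$ was arbitrary. ■

**The distributions used in the lower bounds.** We specify a law for $(Y,\delta)$ in which $Y$ is positive and has a density. Every mass assigned to an interval is spread uniformly over it. Where $h>0$, put
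$$S(t)=\exp\Big\{-\int_0^t\frac{P(Y\in ds,\delta=1)}{h(s)}\Big\},\qquad \bar G=h/S .$$
In each example, $S$ tends to zero at the right endpoint of $Y$. If that endpoint is finite, the remaining mass of $G$ is spread over the next unit interval. Independent $T$ and $C$ with these laws reproduce the law of $(Y,\delta)$. On an interval where $P(\delta=1\mid Y)$ is a constant $\rho$, the function $S$ is proportional to $h^\rho$.

Next choose a function $a$ with $|a|\le1$ and $\int a\,dF=0$. It is zero wherever it is not specified. Given $T=t$, let $X_1$ have density $\{1+a(t)x\}/2$ on $[-1,1]$. Let $X_2,\ldots,X_p$ be uniform on $[-1,1]$, independent of each other and of $(T,X_1)$, and let $C$ be independent of $(T,X)$. Then $X_1$ is also uniform, $\Sigma=\operatorname{diag}(1,1/3,\ldots,1/3)$, and
$$E(T\mid X)=ET+\beta_1X_1,\qquad \beta_1=\int ta(t)\,dF(t). \tag{9}$$
Thus (A1)–(A3) hold.

Let $\mathrm{TV}$ denote total variation distance, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that $\mathrm{TV}\le H$, and that $H^2$ is jointly convex, subadditive over products, and nonincreasing under measurable maps.

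**Lemma A.4.** *Consider two such distributions with the same function $a$. Suppose that one law of $(Y,\delta)$ is obtained from the other by moving censored mass at most $u$ within an interval whose uncensored mass is at most $u$. Then the two laws of $(\widehat F_1,\ldots,\widehat F_K)$ satisfy $\mathrm{TV}\le nmu^2$.*

*Proof.* Couple the variables $(Y,\delta,\delta X)$ so that only the moved censoring times differ. By (1), $\widehat F_k$ is determined by the uncensored records and their counts $R_{ki}$. It can change only if subset $k$ contains both a moved record and a failure in the interval. The probability that some subset does so is at most $Km(m-1)u^2$. ■

The next lemma shows that the early records hide a small change in the late ones. It uses the familiar device of splitting off a smooth component; see, for example, Bally & Caramellino (2016).

**Lemma A.5.** *Let $\psi$ be the vector of nonconstant monomials of degree at most two in $(x_1,\ldots,x_p,t)$. Let $\Psi_N=\sum_{i=1}^N\psi(O_i)$, where the $O_i$ are independent and uniform on $(-1,1)^p\times(0,1)$. For every vector $z$ and every $N\ge1$,*
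$$H^2(\Psi_N,\Psi_N+z)\lesssim\|z\|^2/N+e^{-cN},$$
*with constants depending only on $p$.*

*Proof.* Let $d$ be the length of $\psi$. No nontrivial linear combination of its coordinates is constant, so its partial derivatives at the points of the cube span $\mathbb R^d$. Hence the map $(o_1,\ldots,o_d)\mapsto\sum_i\psi(o_i)$ has a surjective derivative at some point. By the inverse function theorem, the law of $\Psi_d$ dominates a positive multiple of Lebesgue measure on a ball. It is therefore a mixture in which one component, of positive weight, has density $g^2$ with $g$ smooth and compactly supported.

Divide the summands of $\Psi_N$ into groups of size $d$ and a remainder. Except with probability $O(e^{-cN})$, the number $N'$ of group sums drawn from $g^2$ is at least $cN$. Condition on the component labels and on all the other summands. A shift by $z$ is obtained by shifting each of these $N'$ sums by $z/N'$. The squared Hellinger distance is then at most
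$$N'\|g-g(\cdot-z/N')\|_2^2\le\|\nabla g\|_2^2\,\|z\|^2/N' .$$
Convexity gives the claim. ■

For $0<z<1$, let $\chi_J(z)$ be $-1$ raised to the sum of the first $J$ binary digits of $z$. This is the Thue–Morse pattern. The pattern and its complement have the same counts of short subsequences (Manvel et al., 1991), and the next lemma uses a continuous form of that argument.

A *window* with parameters $(t_0,\Delta,\eta,u,\rho,J)$, where $t_0\ge1$, $0<\eta\le\Delta$, $0<\rho<1$ and $J\ge1$, is the following part of a distribution.

- We have $h(t_0)=4u$. The variable $Y$ has mass $2u$ on $(t_0,t_0+\eta)$, mass $u$ on $(t_0+\Delta,t_0+\Delta+\eta)$, and no mass between them.
- On both intervals, $P(\delta=1\mid Y)=\rho$.
- For $0<z<1$, and for one choice of sign,
$$a\{t_0+\Delta+\eta(1-z)\}=\pm\chi_J(z),\qquad a\{t_0+\eta(1-z)\}=\mp2^{-\rho}\chi_J(z).$$

**Lemma A.6.** *Put $\sigma=S(t_0)$. A window contributes zero to $\int a\,dF$. It contributes $\pm b$ to $\beta_1$, where*
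$$|b|\ge\rho(1-\rho)\Delta\sigma2^{-6J^2}. \tag{10}$$
*Suppose also that $0<T\le5$, and that $(0,1)$ carries uncensored mass $1/2$, no censored mass, and $a=0$. For two distributions that differ only in the sign of the window, the laws of $(\ell_1,\ldots,\ell_K)$ satisfy*
$$H^2\lesssim n\sigma^2(4mu)^{J-1}+n\eta^2+Ke^{-cm}, \tag{11}$$
*with constants depending only on $p$.*

*Proof.* At the point indexed by $z$, the function $h$ equals $2u(1+z)$ in the first interval and $u(1+z)$ in the second. On both, $S=\sigma\{h/(4u)\}^\rho$. Thus $dF$ on the first interval is $2^\rho$ times the translate of $dF$ on the second. The contributions to $\int a\,dF$ cancel, and
$$b=\Delta\sigma4^{-\rho}\int_0^1\chi_J(z)f(z)\,dz,\qquad f(z)=\rho(1+z)^{\rho-1}.$$
The integral equals
$$\int_0^{2^{-J}}\sum_{e\in\{0,1\}^J}(-1)^{e_1+\cdots+e_J}f\Big(z+\sum_{i=1}^Je_i2^{-i}\Big)dz .$$
The integrand is a $J$-fold difference of $f$ with steps $2^{-1},\ldots,2^{-J}$. On $[0,1]$, the derivative $f^{(J)}$ has constant sign and absolute value at least $\rho(1-\rho)2^{-J-1}$. Therefore
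$$|b|\ge\tfrac14\Delta\sigma\cdot2^{-J}\cdot2^{-J(J+1)/2}\cdot\rho(1-\rho)2^{-J-1},$$
which implies (10).

Next, list the values of $\chi_J$ at $j\le J$ ordered independent uniform points. We claim that this list has the same law as its negative. The claim is empty for $J=0$. For the induction step, note that $\chi_J$ consists of rescaled copies of $\chi_{J-1}$ and $-\chi_{J-1}$. Condition on the number of points in the first half. If both halves contain points, the two sublists are independent and have lengths at most $J-1$, so each is symmetric. The two cases in which one half contains all the points are equally likely, and their laws are negatives of each other. This proves the claim.

We now couple one subset under the two signs. Give each censored record in the window a dummy value of $X_1$ with density $\{1+a(Y)x\}/2$. This does not alter the loss, and it makes $\delta$ independent of $(Y,X)$ within the window. Use the same $(Y,\delta,\delta X)$ outside the window and the same number of records in each of its intervals. Within each interval, use the same time-ordered lists of $\delta$ and of $X_2,\ldots,X_p$. When $R(t_0)\le J$, the claim allows us also to use the same time-ordered lists of $X_1$. Draw everything else from its conditional law under each sign.

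The two subsets have identical weights in time order. Let $N$ count the records in $(0,1)$. It is binomial with parameters $m$ and $1/2$, and each of these records has weight $1/m$. The loss is determined by the total weight, which is common to both signs, and by the vector
$$m^{-1}\Psi_N+\zeta^\pm ,$$
where $\zeta^\pm$ is the weighted sum of $\psi$ over the other records. Matched times differ by at most $\eta$, and the total weight after $t_0$ is at most $\widehat S(t_0)$. Hence
$$\|\zeta^+-\zeta^-\|\lesssim\eta+\widehat S(t_0)I\{R(t_0)>J\}.$$
Condition on $N$ and on both versions of the other records. This fixes $\zeta^\pm$ and the total weight, while $\Psi_N$ has the law in Lemma A.5. Since $P(N<m/4)\le e^{-m/8}$, that lemma and convexity bound the squared Hellinger distance for one subset by a constant times
$$mE\|\zeta^+-\zeta^-\|^2+e^{-cm}.$$
Applying (4) and summing over the $K$ subsets gives (11). ■

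The last lemma combines the two-point method (Tsybakov, 2009, Chapter 2) with a randomization argument of the kind used by Devroye (1982).

**Lemma A.7.** *(i) Suppose that the slopes $\beta_1$ of two distributions differ by at least $2x$. Then the two probabilities of $\{|\widehat\beta_1-\beta_1|\ge x\}$ sum to at least $1-\mathrm{TV}$, where $\mathrm{TV}$ refers to the input of the estimator.*

*(ii) Let $P_\omega$, $\omega\in\{0,1\}^{\mathbb N}$, be a measurable family. Suppose that changing $\omega_j$ changes $\beta_1$ by at least $2x_j$. Suppose also that it changes the law of the input at sample size $n_j$ by $o(1)$ in total variation as $j\to\infty$, uniformly in $\omega$. Then some $\omega$ satisfies*
$$\limsup_jP_\omega(|\widehat\beta_1-\beta_1|\ge x_j)\ge\tfrac12 ,$$
*where the $j$th probability is computed at sample size $n_j$.*

*Proof.* The two events $\{|\widehat\beta_1-\beta_1|<x\}$ are disjoint, which proves (i). For (ii), draw the coordinates of $\omega$ by independent fair coin tosses. By (i), the $j$th probability has mean at least $1/2-o(1)$. By the reverse Fatou lemma, the upper limit of these probabilities has mean at least $1/2$. ■

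**Proof of Theorem 1.** *Part (i).* Choose sample sizes $n_j=K_jm_j$ from the given sequence, and put $u_j=j^{-1}(n_jm_j)^{-1/2}$. Let them increase so quickly that
$$u_1\le1/4,\qquad u_{j+1}\le u_j/9,\qquad \varepsilon_{n_j}\le2^{-j}j^{-1/2}/36 .$$
Set $h_1=1$ and $h_{j+1}=\sqrt{u_ju_{j+1}}$, so that $3u_{j+1}\le h_{j+1}\le u_j/3$. Call $(4j-4,4j)$ stage $j$. For $\omega\in\{0,1\}^{\mathbb N}$, give its four unit intervals the following masses, in order:

1. censored mass $h_j-(3-\omega_j)u_j$;
2. uncensored mass $u_j$;
3. censored mass $(1-\omega_j)u_j$;
4. uncensored mass $u_j-h_{j+1}$.

These sum to $h_j-h_{j+1}$, so they define a probability law. On the second interval of each stage, let $a=-1$ on the left half and $a=1$ on the right half. Since $F$ is uniform on that interval, $\int a\,dF=0$.

Put $\sigma_j=S(4j-4)$ and $\theta_j=(2-\omega_j)/(3-\omega_j)\in\{2/3,1/2\}$. The second interval multiplies $S$ by $\theta_j$, and the fourth multiplies it by $h_{j+1}/u_j$. Hence
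$$\sigma_j=\sqrt{u_j/u_1}\prod_{i<j}\theta_i,\qquad \sigma_{j+1}\le\tfrac29\sigma_j . \tag{12}$$
In particular, $T$ has an exponentially bounded tail. On the two uncensored intervals of stage $j$, the function $\bar G=h/S$ lies between $u_j/\sigma_j$ and $3u_j/\sigma_j$. Since $0<u_j/\sigma_j\le u_1(2/3)^{j-1}$, the law $G$ is proper and $\tau_T=\tau_C=\infty$.

To verify (A5), note that $|\epsilon|\,\|X\|\lesssim j$ when $T$ is in stage $j$. Using $D\le1/h=1/(S\bar G)$, we have
$$\int_{\text{stage }j}\frac{dF}{\bar G}\le\frac{\sigma_j^2}{u_j},\qquad \int_{\text{stage }j}D^{1/2}dF\le\frac{2\sigma_j}{\sqrt{u_j}} .$$
Both bounds decay geometrically by (12), so (A5) holds for every $\omega$.

Equation (9) gives $4\beta_1=\sum_j(1-\theta_j)\sigma_j$. Changing $\omega_j$ from 0 to 1 leaves the earlier terms unchanged and increases the $j$th term by $\sigma_j/6$. It multiplies the later terms by $3/4$, and their sum was at most $\sigma_{j+1}\le2\sigma_j/9$. The sum therefore increases by at least $\sigma_j/9$. So $\beta_1$ increases by at least
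$$\frac{\sigma_j}{36}\ge\frac{2^{-j}\sqrt{u_j}}{18}\ge2\varepsilon_{n_j}K_j^{1/4}n_j^{-1/2}.$$
In the law of $(Y,\delta)$, this change only moves censored mass $u_j$ across uncensored mass $u_j$. By Lemma A.4, the total variation distance at sample size $n_j$ is at most $j^{-2}$. Lemma A.7(ii) proves part (i).

*Part (ii).* Choose sample sizes $n_j$, and put $b_j=K_j/\sqrt{n_j}$ and $u_j=n_j^{-1/2}b_j^{1/4}$. Then $u_j\le n_j^{-3/8}$ and $m_ju_j=b_j^{-3/4}$. We may therefore arrange that
$$u_1\le1/8,\qquad 4u_{j+1}\le u_j,\qquad b_j^{1/4}\ge8^j,\qquad n_j\ge2^{j+2}.$$
Place uncensored mass $1/2$ on $(0,1)$ and $1/2-4u_1$ on $(1,2)$. Let $y_j=3-2^{1-j}$. For each $j\ge1$, place a window with sign $(-1)^{\omega_j}$ and parameters
$$t_0=y_j,\quad \Delta=2^{-j-2},\quad \eta=1/n_j,\quad u=u_j,\quad \rho=1-2^{-j},\quad J=2 .$$
Follow it by uncensored mass $u_j-4u_{j+1}$ on $(y_j+2^{-j-1},y_{j+1})$.

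Window $j$ multiplies $\bar G$ by $4^{-2^{-j}}$, and there is no other censoring before time 3. Thus $\bar G(3)=1/4$ and $\tau_T=3<\tau_C$. By (2) and (3), every $P_\omega$ is regular. Also $4u_j\le S(y_j)\le16u_j$.

By (10), changing $\omega_j$ changes $\beta_1$ by at least $c4^{-j}u_j\ge c2^jn_j^{-1/2}$. By (11), the squared Hellinger distance between the laws of the losses at sample size $n_j$ is at most a constant times
$$b_j^{-1/4}+n_j^{-1}+K_je^{-cm_j}.$$
This tends to zero, because $m_j\gtrsim n_j^{1-\alpha}$. Lemma A.7(ii) proves part (ii).

*Part (iii).* For $\widehat\beta_{\rm pool}$, use Lemma A.2 with $\gamma=1$. For $\widehat\beta_{\rm LT}$, use Lemma A.3 with any $\gamma\in(1/2,1)$ such that $2-1/\gamma\ge\alpha$. In each case, the entries of $\Sigma$ and $E(XT)$ are estimated at rate $n^{-1/2}$. Since $\beta=\Sigma^{-1}E(XT)$ by (A1), the conclusion follows. ■

**Proof of Theorem 2.** The upper bound follows from Lemma A.3, applied to the entries of $xx^\top$ and $xt$, and from the eigenvalue bound on $\Sigma$.

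For the lower bound, put $u=(2nm)^{-1/2}=\sqrt K/(\sqrt2\,n)$. Give $(0,1)$ mass $1-2u$, with $P(\delta=1\mid Y)=\gamma$ there. Place uncensored mass $u$ on $(2,3)$ and $\gamma u$ on $(4,5)$. Place censored mass $(1-\gamma)u$ on $(3,4)$ under $P_0$, and on $(1,2)$ under $P_1$. Let $a(t)=\operatorname{sgn}(t-5/2)$ on $(2,3)$ and $a(t)=-\operatorname{sgn}(t-9/2)$ on $(4,5)$.

Both distributions have $\tau_T=5<\tau_C$. The censored mass $(1-\gamma)u$ is followed by uncensored mass at least $\gamma u$, so both belong to $\mathcal P_\gamma$.

Under both, $S(1)=(2u)^\gamma$. This failure probability is divided between $(2,3)$ and $(4,5)$ in the ratio $1:1$ under $P_0$, and in the ratio $1:\gamma$ under $P_1$. By (9),
$$\beta_1(P_0)=0,\qquad \beta_1(P_1)=\frac{1-\gamma}{4(1+\gamma)}(2u)^\gamma .$$
Lemma A.4 gives $\mathrm{TV}\le1/2$. By Lemma A.7(i), $(\sqrt K/n)^\gamma$ is a lower bound.

For the term $n^{-1/2}$, let $T$ be uniform on $(0,1)$ and uncensored. Compare $a=0$ with $a(t)=n^{-1/2}\operatorname{sgn}(t-1/2)$. The slopes differ by $n^{-1/2}/4$. The chi-squared divergence between the full samples is $\{1+1/(3n)\}^n-1<1$, so $\mathrm{TV}\le1/2$. Lemma A.7(i) applies again. For each $n$, use the pair that gives the larger separation. This proves the stated rate, which is $O(n^{-1/2})$ exactly when $K=O(n^{2-1/\gamma})$. ■

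**Proof of Theorem 3.** The upper bound follows from Lemma A.2 in the same way, and the lower bound $n^{-1/2}$ was proved above.

For the other term, let $J\ge1$ and put $u=2^{-J^2}/(4m)$. Place uncensored mass $1/2$ on $(0,1)$. Give $(1,2)$ mass $1/2-4u$, with $P(\delta=1\mid Y)=\gamma$ there. Add a window with parameters
$$(t_0,\Delta,\eta,u,\rho,J)=(2,\,1,\,1/n,\,u,\,\gamma,\,J),$$
and then uncensored mass $u$ on $(4,5)$. Both signs of the window give members of $\mathcal P_\gamma$. Here $\sigma=S(2)=(8u)^\gamma/2$, so
$$\tfrac12m^{-\gamma}2^{-J^2}\le\sigma\le m^{-\gamma}2^{-J^2/2}.$$
By Lemma A.6, the two slopes are opposite, and
$$|\beta_1|\ge\tfrac12\gamma(1-\gamma)m^{-\gamma}2^{-7J^2},\qquad H^2\lesssim B_n^22^{-J^3}+n^{-1}+Ke^{-cm}.$$
Take $J=\lceil c_1\{\log(2+B_n)\}^{1/3}\rceil$, with $c_1$ a sufficiently large constant. Then $H^2\le1/4$ for large $n$, and hence $\mathrm{TV}\le1/2$. Since $m^{-\gamma}=(K/n)^\gamma$, Lemma A.7(i) gives the stated lower bound.

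If $B_n$ is bounded, the upper bound is $O(n^{-1/2})$. If $B_n\to\infty$ along a subsequence, the lower bound multiplied by $\sqrt n$ is at least $B_n\exp[-c_0\{\log(2+B_n)\}^{2/3}]$, which diverges along that subsequence. Finally, $B_n$ is bounded exactly when $K=O(n^{1-1/(2\gamma)})$. ■
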